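# On the Query Complexity of Finding Adversarial Examples in Deep Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

If an adversarial example exists, can an attacker find it? For random ReLU networks of constant depth, one gradient step is known to suffice. We show that the answer changes with depth, and we determine the number of queries required. Consider a sufficiently wide network of depth $L\le d$ on the unit sphere of $\mathbb R^d$. The best attack with $d^k$ queries changes the predicted label within distance $r$ with probability

$$2\Phi\Big(\frac{3\pi}{L}\sqrt{d\,\log\min\{rL,\sqrt k\}}\Big)-1+o(1),$$

as $rL$ and $k$ diverge with $k\le d^{1-\Omega(1)}$. The impossibility half is unconditional. It covers adaptive attacks with exact gradients, unlimited computation and full knowledge of the hidden layers. The matching attack uses only function values. Polynomially many queries therefore suffice exactly up to depth of order $\sqrt d$. For $\sqrt d\ll L\ll\sqrt{d\log d}$, adversarial examples exist at distance $d^{-1/2+o(1)}$, yet polynomially many queries cannot locate any input with the opposite label.

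## 1. Introduction

Neural networks often change their prediction under very small perturbations of the input (Szegedy et al., 2014). In practice this vulnerability is measured by running an attack, such as projected gradient descent, and recording how often it succeeds (Madry et al., 2018). The measurement is reliable only if the adversarial examples that *exist* can also be *found*. Hard instances can be built from worst-case reductions (Katz et al., 2017) or from cryptography (Garg et al., 2020), but these say little about ordinary networks.

Networks with Gaussian weights are the standard model for the typical case. Daniely and Schacham (2020) showed that gradient flow finds adversarial examples when the widths decrease from layer to layer. Bubeck et al. (2021) showed that a single gradient step suffices for two layers. Bartlett et al. (2021) and Montanari and Wu (2023) extended this to every constant depth. In all these results, existence is proved by exhibiting an efficient attack.

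Much less is known when the depth grows. Bartlett et al. (2021) showed that suitably wide networks of depth at least $d^3$ are nearly constant, so that there may be nothing to find. Their results leave two questions open. Up to what depth do attacks succeed? And can a random network have nearby adversarial examples that every efficient attack misses? We answer both, with efficiency measured by the number of queries.

Our **main contributions** are the following.

1. We prove a sharp query lower bound for maximizing high-dimensional Gaussian landscapes. With $d^k$ adaptive linear queries, no algorithm exceeds the height $\sqrt{d(\log k+O(\log\log k))}$, however large the maximum is. A non-adaptive algorithm attains this height (Theorem 3.3).

2. We derive the optimal success probability of attacks on random ReLU networks, as a function of depth, perturbation radius and number of queries (Theorem 4.2). The result holds at finite width, polynomial in the number of queries.

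3. We identify a range of depths in which adversarial examples exist but cannot be found with polynomially many queries. In this range the query complexity is $d^{\exp(\Theta(L^2/d))}$ (Corollary 4.3). A similar gap occurs for accurate, balanced classifiers (Corollary 4.4).

The main new ingredient is geometric. A subspace of dimension $d^k$ can correlate with the network's features only on a limited number of small spherical caps (Proposition 3.2). Appendix A discusses further related work and the origin of our tools.

**Notations.** We write $\mathbb S$ for the unit sphere of $\mathbb R^d$, $\|\cdot\|$ for the Euclidean or operator norm, and $B(x,r)=\{y\in\mathbb S:\|y-x\|\le r\}$. The standard normal c.d.f. is $\Phi$, and logarithms are natural. A number $\nu\in(0,1)$ is fixed throughout. Constants, including those in $O(\cdot)$, depend only on $\nu$ and on the constant $C_0$ of Assumption 3.1. The values of $c$ and $C$ may change from line to line. The dimension $d$ is always sufficiently large in terms of $\nu$ and $C_0$.

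## 2. Adversarial Examples and How To Search for Them

**Definition 2.1 (Random ReLU network).** Let $W_1\in\mathbb R^{m\times d}$, $W_2,\dots,W_L\in\mathbb R^{m\times m}$ and $v\in\mathbb R^m$ have independent $\mathcal N(0,1)$ entries. The network of depth $L$ and width $m$ is

$$h_0(x)=x,\qquad h_\ell(x)=\sqrt{2/m}\;\big(W_\ell h_{\ell-1}(x)\big)_+,\qquad f(x)=\langle v,h_L(x)\rangle .$$

The predicted label is the sign of $f$. Since $f$ is positively homogeneous, we work on $\mathbb S$. We fix an input $x_0\in\mathbb S$ and call $x$ an *adversarial example* if $f(x)f(x_0)<0$.

**Definition 2.2 (Attacks).** A *$q$-query attack* is a measurable, possibly randomized procedure that is given $x_0$ and $W_1,\dots,W_L$. It adaptively chooses at most $q$ vectors $y\in\mathbb R^m$, observes $\langle v,y\rangle$ for each, and outputs $\hat x\in\mathbb S$. We call these observations *linear queries*. The attack is *black-box* if it does not see the weights and only queries values of $f$.

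**Remark 2.3.** A value of $f$ costs one linear query, and a gradient costs $d$. Hidden activations, their Jacobians and all computation are free. The model thus contains iterative gradient methods with restarts, finite-difference methods, and transfer attacks from surrogates that share the hidden layers. Since $m$ queries reveal $v$, a lower bound is possible only when the width exceeds the number of queries.

**Definition 2.4 (Success probabilities).** For a radius $r\in(0,2]$, let

$$P_{\rm ex}(r)=\mathbb P\big[\exists\,x\in B(x_0,r):\ f(x)f(x_0)<0\big],$$

$$P_{\rm alg}(r,q)=\sup_{q\text{-query attacks}}\ \mathbb P\big[\hat x\in B(x_0,r),\ f(\hat x)f(x_0)<0\big].$$

Clearly $P_{\rm alg}(r,q)\le P_{\rm ex}(r)$. The choice $r=2$ places no restriction on the perturbation.

## 3. Query-Limited Search in Gaussian Landscapes

Given the hidden layers, $f$ is a Gaussian function on the sphere. We first study such functions in general.

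**Assumption 3.1 (Landscape with frequency $\omega$ and accuracy $\eta$).** We have $H(x)=\langle v,\phi(x)\rangle$, where $v$ is a standard Gaussian vector of any finite dimension and $\phi$ is a deterministic, $e^{3d}$-Lipschitz map on $\mathbb S$. There are $\omega\in[1,d]$, $\eta\le d^{-4}$ and $C_0\ge1$ with the following properties.

1. For some random integer $D\ge0$ with $\mathbb E D\le\omega^2$, the function $K(t)=\mathbb E\,t^D$ satisfies
$$\big|\langle\phi(x),\phi(y)\rangle-K(\langle x,y\rangle)\big|\le\eta\qquad\text{for all }x,y\in\mathbb S .$$
2. For $0<s\le1$, we have $K(1-s^2/2)\le C_0/(\omega s)$.

Thus $H$ has variance close to one and decorrelates over distances of order $1/\omega$. We call $1/\omega$ its *correlation length*.

### 3.1 Geometry of the Visible Region

After $q$ queries, an algorithm knows $\Pi v$ for an orthogonal projection $\Pi$ of rank at most $q$. It has appreciable information about $H(x)$ only where $\|\Pi\phi(x)\|$ is not small. The next result bounds this region for every projection.

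**Proposition 3.2 (Size of the visible region).** *Under Assumption 3.1, let $3\le k\le d^{1-\nu}$, $\eta\le d^{-2k}$ and $1/d\le\epsilon\le1$. Let $\Pi$ be an orthogonal projection of rank at most $2d^k$, and set*

$$\rho=\frac{C_1\sqrt k}{\epsilon^2\omega},\qquad C_1=\frac{24\,C_0}{\sqrt\nu}.$$

*Then every subset of $\{x\in\mathbb S:\|\Pi\phi(x)\|>\epsilon\}$ with pairwise distances greater than $\rho$ has at most $e^d$ points.*

The proof, in Appendix B.2, finds a large, almost regular simplex inside any bigger set. On this simplex, the features are nearly orthogonal apart from a component of small total energy. A subspace of dimension $2d^k$ cannot correlate with all of them.

### 3.2 High-Dimensional Analysis of the Attainable Height

Define

$$E_\pm(R)=\sqrt{2d\,(\log R\pm C\log\log R)} .$$

**Theorem 3.3 (Attainable height).** *Under Assumption 3.1, there are constants $C$ and $R_0$ such that, for $R\ge R_0$, each of the following holds with probability at least $1-Ce^{-\sqrt d}$. In parts 2 and 3, set $k=R^2$ and assume $k\le d^{1-\nu}$ and $\eta\le d^{-2k}$.*

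1. *If $R\le2\omega$, the maxima of $H$ and of $-H$ over $B(x_0,R/\omega)$ both lie in $[E_-(R),E_+(R)]$.*
2. *For any given algorithm with at most $d^k$ adaptive linear queries, the output $\hat x\in\mathbb S$ satisfies $|H(\hat x)|\le E_+(R)$.*
3. *If $R\le 2\omega$, an algorithm that evaluates $H$ at no more than $d^k$ points outputs $\hat x^+,\hat x^-\in B(x_0,R/\omega)$ with $\pm H(\hat x^\pm)\ge E_-(R)$. It is non-adaptive, uses only the differences $H(x)-H(x_0)$, and knows $K$ but not $\phi$.*

The proof is in Appendix B.3. Part 1 follows from standard Gaussian estimates. Part 2 combines Proposition 3.2 with a martingale argument that handles adaptivity.

**Remark 3.4 (What a query budget is worth).** To leading order, $d^k$ queries spent anywhere on the sphere achieve the same height as an exhaustive search of one cap with a radius of $\sqrt k$ correlation lengths. Adaptivity, derivatives and knowledge of the features do not improve this leading order.

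The theorem also applies to the pure spherical spin glass, where $\phi(x)=x^{\otimes p}$. Assumption 3.1 holds with $D=p$, $\omega=\sqrt p$, $\eta=0$ and $C_0=1$, because $(1-s^2/2)^p\le e^{-ps^2/2}\le1/(s\sqrt p)$.

**Corollary 3.5 (Random tensors).** *Let $H(x)=\langle v,x^{\otimes p}\rangle$ with $p\le d^2$, and let $R_0^2\le k\le\min\{p,d^{1-\nu}\}$. With high probability, the maximum of $H$ is $\sqrt{d(\log p+O(\log\log p))}$. The best height attainable with $d^k$ linear queries is $\sqrt{d(\log k+O(\log\log k))}$.*

## 4. The Role of Depth: Random ReLU Networks

### 4.1 The Landscape of a Deep Network

A deep network is a constant plus a small, rapidly varying term. Both the amplitude and the correlation length of this term are of order $1/L$.

**Proposition 4.1 (Reduction to a landscape).** *There are an absolute constant $C_0$ and numbers $\omega=\omega(L)$, with*

$$\omega=\frac{\sqrt2}{3\pi}L+O(\log 2L),$$

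*for which the following holds. Let $L\le d$, $2\le k\le d$ and $m\ge d^{4k+11}$. With probability at least $1-e^{-d}$ over the hidden layers, we have $\big|\|h_L(x_0)\|^2-1\big|\le d^{-4}$ and*

$$f(x)-f(y)=\omega^{-1}\big(H(x)-H(y)\big)\qquad\text{for all }x,y\in\mathbb S .\tag{1}$$

*Here, conditionally on the hidden layers, $H$ satisfies Assumption 3.1 with $\eta=d^{-2k}$ and a kernel $K$ that depends only on $L$. Its Gaussian vector is $v$ with one independent coordinate appended.*

### 4.2 Optimal Success Probabilities

For large $s$, put

$$Q_\pm(s)=2\Phi\left(\Big(1\pm C\,\frac{\log\log s}{\log s}\Big)\frac{3\pi}{L}\sqrt{d\log s}\right)-1\pm Ce^{-\sqrt d}.$$

**Theorem 4.2 (Existence and discovery).** *There are constants $C$ and $s_0$ such that the following holds for $L\le d$ and $0<r\le2$.*

1. *If $m\ge d^{19}$ and $rL\ge s_0$, then*
$$Q_-(rL)\le P_{\rm ex}(r)\le Q_+(rL).$$
2. *If $k\le d^{1-\nu}$, $m\ge d^{5k}$ and $s=\min\{rL,\sqrt k\}\ge s_0$, then*
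$$Q_-(s)\le P_{\rm alg}(r,d^k)\le Q_+(s).$$
*A black-box attack with non-adaptive queries succeeds with probability at least $Q_-(s)$.*

An attack must move the output by $|f(x_0)|$, where $f(x_0)$ is nearly standard normal. Theorem 3.3 and (1) determine how far the output can be moved. The proofs for this section are in Appendix B.4.

### 4.3 The Gap Between Existence and Discovery

The two estimates in Theorem 4.2 coincide while $rL\le\sqrt k$. Beyond that point, a larger radius makes adversarial examples more likely to exist, but to leading order it does not help the attacker.

**Corollary 4.3 (Depth threshold and query complexity).** *Let $d,L\to\infty$ with $L\le d$.*

1. *Suppose $L=O(\sqrt d)$. For every $\delta>0$ there is a constant $k$ such that, for $m\ge d^{5k}$, a black-box attack with $d^k$ queries succeeds at radius $\sqrt k/L$ with probability at least $1-\delta-o(1)$.*
2. *Suppose $L/\sqrt d\to\infty$. For every fixed $k\ge s_0^2$ and $m\ge d^{5k}$, we have $P_{\rm alg}(2,d^k)\to0$.*
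3. *Suppose $\sqrt d\ll L\ll\sqrt{d\log d}$. If $m\ge d^{19}$, then $P_{\rm ex}(r)\to1$ for some $r=d^{-1/2+o(1)}$. If $m\ge e^d$, the least $q$ with $P_{\rm alg}(2,q)\ge1/2$ satisfies*
$$\log\frac{\log q}{\log d}=\Big(\frac{2\,\Phi^{-1}(3/4)^2}{9\pi^2}+o(1)\Big)\frac{L^2}{d}.$$

At these depths the network assigns the same label to most inputs. The gap does not depend on this imbalance. Label each input by the sign of $\langle w,x\rangle$, for a fixed $w\in\mathbb S$, and add a centered deep branch to the correct classifier:

$$f_{\rm res}(x)=\sqrt d\,\langle w,x\rangle+\frac{\sqrt d}{(\log d)^{1/4}}\big(f(x)-\bar f\big).$$

Here $\bar f$ is the average of $f$ over $\mathbb S$. For an attacker who knows $w$, a value of $f_{\rm res}$ still costs one linear query.

**Corollary 4.4 (Measured and true robust accuracy).** *Fix $k\ge s_0^2$, let $L=d$ and $m\ge d^{5k}$, and draw $x_0$ uniformly from $\mathbb S$. With probability $1-o(1)$, some point within distance $d^{-0.9}$ of $x_0$ has the same true label as $x_0$ and is misclassified by $f_{\rm res}$. However, for any $r=o(d^{-1/2})$, every $d^k$-query attack outputs a misclassified point of $B(x_0,r)$ with probability $o(1)$.*

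At every radius $d^{-0.9}\le r\ll d^{-1/2}$, the true robust accuracy therefore tends to zero, while the robust accuracy measured by any such attack tends to one.

## 5. Conclusions

We determined the query complexity of finding adversarial examples in wide random ReLU networks. Existence is governed by the number of correlation lengths in the perturbation radius. An attacker with $d^k$ queries can exploit only about $\sqrt k$ of them. Beyond depth $\sqrt d$, this separates existence from discovery in a standard architecture, without planted structure or cryptographic assumptions.

**Limitations and future work.** Our bounds count queries. They do not apply to an attacker who reads the entire output layer, and the matching attack takes exponential time. We have not optimized the exponent in the width requirement. Whether the gap persists after training remains open.

## Appendix A. Further Related Works

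**Random Networks.** De Palma et al. (2021) bound the distance to the decision boundary from below at infinite width, using Gaussian process methods. Daniely (2025) proves existence for convolutional networks through isoperimetry. The ReLU kernel is due to Cho and Saul (2009). Its concentration at finite width and its behavior at large depth were studied by Daniely et al. (2016), Hayou et al. (2019) and Buchanan et al. (2021). Proposition 4.1 collects estimates of this kind in the form we need.

**Hardness of Attacks.** Athalye et al. (2018) document defenses on which standard attacks fail and adapted attacks succeed. Our lower bound excludes every adaptation within the query budget. Głuch and Urbanke (2021) bound query complexity through the entropy of decision boundaries. In the other direction, Etesami et al. (2020) show that, in product spaces, nearby points of a set of non-negligible measure can be found efficiently. To our knowledge, no earlier result separates existence from discovery against general attacks on random ReLU networks.

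**Random Landscapes.** The maximum in Corollary 3.5 is known precisely for fixed $p$ (Auffinger et al., 2013), and Subag (2021) gives an efficient optimization algorithm. Lower bounds are known for low-degree and for Lipschitz algorithms (Gamarnik et al., 2020; Huang and Sellke, 2022). Those algorithms may read the whole input but must be stable. We limit the queries and make no stability assumption.

**Techniques.** Lemma B.1 uses a density increment related to the cap decomposition of Andoni and Razenshteyn (2015). Entrywise powers are a classical tool for rank bounds (Alon, 2009). Orthogonalizing adaptive Gaussian queries is standard (Simchowitz et al., 2018), as is chaining for martingales (Rakhlin et al., 2015). The matching algorithm uses the information-gain argument of Srinivas et al. (2010) and Vakili et al. (2021).

## Appendix B. Proofs of the Results in the Main Text

### B.1 Preliminaries

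We use three standard facts (Vershynin, 2018, Chapters 4, 5, 7 and 8).

**(F1) Nets.** A subset of a ball of radius $\rho$ in $\mathbb R^d$ contains a $\delta$-net of size at most $(1+2\rho/\delta)^d$. The ball itself contains a $\delta$-separated set of size at least $(\rho/\delta)^d$.

**(F2) Dudley's inequality.** Suppose that a continuous process on a compact Euclidean set $Y$ satisfies $\mathbb P[|X_y-X_{y'}|>t\|y-y'\|]\le2e^{-t^2/2}$ for all $t>0$. Let $N(Y,s)$ be the covering number at radius $s$. Then, with probability at least $1-2e^{-t^2}$,

$$\sup_{y,y'}|X_y-X_{y'}|\le C\int_0^\infty\sqrt{\log N(Y,s)}\,ds+Ct\operatorname{diam}Y .$$

**(F3) Sudakov–Fernique and Gaussian concentration.** Let $X_1,\dots,X_N$ be centered and jointly Gaussian, with variances at most $2$. Suppose $\mathbb E(X_i-X_j)^2\ge2b^2$ for $i\ne j$, where $0<b\le1$. Then $\max_iX_i\ge b\sqrt{2\log N}-C-t$ with probability at least $1-e^{-t^2/4}$.

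Under Assumption 3.1, $K$ is $\omega^2$-Lipschitz on $[-1,1]$ and $K(1)=1$. Hence

$$\|\phi(x)-\phi(y)\|\le\omega\|x-y\|+2d^{-2}.\tag{2}$$

For $a\in[0,1]$, let $Z_a$ be $\mathrm{Binomial}(D,1-a)$ conditionally on $D$. Then

$$\mathbb E\,t^{Z_a}=K\big(a+(1-a)t\big),\qquad\mathbb E Z_a\le\omega^2(1-a).\tag{3}$$

Finally, a factor $1+O(1/\log R)$ can be absorbed into $E_\pm(R)$ by increasing $C$ and $R_0$.

### B.2 Proof of the Geometric Result

**Lemma B.1 (Large separated sets contain near-simplices).** *Let $n\ge2$ be an integer, $0<\beta\le1/2$, $0<\rho\le2$ and $0<\zeta\le\rho^2/8$. Put $T=\lceil2\beta^{-2}\log(4/\rho)\rceil$. Suppose that $X\subset\mathbb S$ has pairwise distances greater than $\rho$ and that $|X|>(9n\sqrt d/\zeta)^T$.*

*Then there are $x_1,\dots,x_n\in X$, a number $a\in[0,1-\rho^2/4]$ and a positive semidefinite matrix $G$ such that*

$$G_{ii}=1,\qquad|G_{ij}|\le\beta\ \ (i\ne j),\qquad\big|\langle x_i,x_j\rangle-a-(1-a)G_{ij}\big|\le\zeta\ \ \text{for all }i,j .$$

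*Proof.* We build subspaces $U_j$, each with an orthonormal basis of size $j$, and sets $X_j\subset X$. We start from $U_0=\{0\}$ and $X_0=X$. At stage $j$, write $x=c_x+u_x$ with $c_x\in U_j$ and $u_x\perp U_j$. We maintain three properties:

- $|X_j|\ge|X|\,(9n\sqrt d/\zeta)^{-j}$;
- $\|u_x\|^2\le(1-\beta^2)^j$ for all $x\in X_j$;
- each basis coordinate varies by at most $\zeta/(4\sqrt d)$ over $X_j$, so that $\|c_x-c_y\|\le\zeta/4$ on $X_j$.

Let $j<T$, so that $|X_j|>n$. Call distinct $x,y\in X_j$ *adjacent* if $|\langle u_x,u_y\rangle|>\beta\|u_x\|\|u_y\|$. Take a maximal family of pairwise non-adjacent points, and stop if it has at least $n$ members.

Otherwise, some member $y$ and its neighbors together comprise at least $|X_j|/n>1$ points. In particular $u_y\neq0$. Add $u_y/\|u_y\|$ to the basis. For each of these points, this multiplies $\|u_x\|^2$ by at most $1-\beta^2$. Divide the range $[-1,1]$ of the new coordinate into at most $9\sqrt d/\zeta$ intervals of length at most $\zeta/(4\sqrt d)$. Let $X_{j+1}$ consist of those of these points that lie in the most populated interval. All three properties are preserved.

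The process stops before reaching stage $T$. Otherwise $X_T$ would contain two points at distance at most $\zeta/4+2(1-\beta^2)^{T/2}\le\zeta/4+\rho/2<\rho$.

At the stopping stage, take pairwise non-adjacent points $x_i=c_i+u_i$ for $i\le n$, and put $a=\|c_1\|^2$. Then $|\langle c_i,c_j\rangle-a|\le\zeta/2$ for all $i,j$. Hence every $\|u_i\|^2$, and so every product $\|u_i\|\|u_j\|$, is within $\zeta/2$ of $1-a$.

Let $G$ be the Gram matrix of the normalized $u_i$, using the corresponding row and column of the identity if $u_i=0$. The required approximation follows from $\langle x_i,x_j\rangle=\langle c_i,c_j\rangle+\|u_i\|\|u_j\|G_{ij}$. Finally,

$$\rho^2/2\le1-\langle x_1,x_2\rangle\le\tfrac32(1-a)+\rho^2/8,$$

which gives $1-a\ge\rho^2/4$. ∎

*Proof of Proposition 3.2.* We may assume $\rho\le2$. Suppose that there are more than $e^d$ such points.

*Step 1: Extraction of a simplex.* Set

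$$n=\lfloor d^{2k}\rfloor,\qquad\beta=d^{-\nu/4},\qquad\zeta=d^{-2k-2},\qquad J=\lceil8k/\nu\rceil\le 9k/\nu .$$

Since $\rho\ge1/d$, we have $\zeta\le\rho^2/8$ and

$$T\log(9n\sqrt d/\zeta)=O(d^{\nu/2}k\log^2d)\le d .$$

Lemma B.1 therefore provides $x_1,\dots,x_n$, $a$ and $G$.

*Step 2: Decomposition of the Gram matrix.* Let $\Gamma_{ij}=\langle\phi(x_i),\phi(x_j)\rangle$, and let $G^{\circ l}$ denote the $l$-th entrywise power of $G$. By (3), $\Gamma$ differs entrywise from $\sum_{l\ge0}\mathbb P[Z_a=l]\,G^{\circ l}$ by at most $\eta+\omega^2\zeta\le2/n$. Write $\Gamma=\Gamma_{\rm low}+\Gamma'$, where

$$\Gamma_{\rm low}=\sum_{l\le J}\mathbb P[Z_a=l]\,G^{\circ l}.$$

By the Schur product theorem, $\Gamma_{\rm low}$ is positive semidefinite. Its trace is $n\,\mathbb P[Z_a\le J]$. Bounding absolute row sums gives $\|\Gamma'\|\le1+n\beta^J+2\le4$.

*Step 3: The low degrees have small mass.* Put $t=1-1/(2J)$, so that $t^J\ge1/2$. Apply (3), and then Assumption 3.1 with $s=\sqrt{(1-a)/J}\in[\rho/(2\sqrt J),1]$. This gives

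$$\mathbb P[Z_a\le J]\le2\,\mathbb E\,t^{Z_a}=2K(1-s^2/2)\le\frac{4C_0\sqrt J}{\omega\rho}\le\frac{\epsilon^2}{2}.$$

*Step 4: Conclusion.* By Ky Fan's principle, $\sum_i\|\Pi\phi(x_i)\|^2$ is at most the sum of the $\operatorname{rank}\Pi$ largest eigenvalues of $\Gamma$. Therefore

$$n\epsilon^2<\operatorname{tr}\Gamma_{\rm low}+2d^k\|\Gamma'\|\le n\epsilon^2/2+8d^k .$$

This is impossible for large $d$, since $n\epsilon^2\ge d^{2k-2}/2$ and $k\ge3$. ∎

### B.3 Proof of Theorem 3.3

#### B.3.1 Adaptive queries as martingales

Fix the algorithm's internal randomness, and orthonormalize its $q$ queries into $e_1,\dots,e_q$. If a query lies in the span of the earlier vectors, choose a new orthogonal unit vector by a fixed measurable rule. If necessary, pad $\phi$ with zero coordinates to make room.

Put $g_j=\langle v,e_j\rangle$ and $\mathcal F_j=\sigma(g_1,\dots,g_j)$. Let $\Pi_j$ project onto the span of $e_1,\dots,e_j$. Both $e_{j+1}$ and $\Pi_{j+1}$ are $\mathcal F_j$-measurable. By induction, conditionally on $\mathcal F_j$, the vector $(I-\Pi_j)v$ is standard Gaussian on the orthogonal complement of this span. Thus $g_{j+1}$ is conditionally standard normal.

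For deterministic times $0\le\tau\le\tau'\le q$, define

$$M_{\tau,\tau'}(y)=\sum_{\tau<j\le\tau'}\langle y,e_j\rangle g_j,\qquad V_{\tau,\tau'}(y)=\sum_{\tau<j\le\tau'}\langle y,e_j\rangle^2\le\|y\|^2 .$$

If $y$ is $\mathcal F_\tau$-measurable, then $\exp\big(\lambda M_{\tau,j}(y)-\lambda^2V_{\tau,j}(y)/2\big)$ is a martingale in $j\ge\tau$. Consequently, for $b,t>0$,

$$\mathbb P\big[|M_{\tau,\tau'}(y)|>bt,\ V_{\tau,\tau'}(y)\le b^2\ \big|\ \mathcal F_\tau\big]\le2e^{-t^2/2}.\tag{4}$$

**Lemma B.2 (One cap and one time interval).** *Fix $\tau\le\tau'$, $R\ge1$, $\epsilon>0$ and $1/d\le\delta\le1$. Let $z\in\mathbb S$ be $\mathcal F_\tau$-measurable. With probability at least $1-e^{-3d}$, every $x\in B(z,R/\omega)$ with $V_{\tau,\tau'}(\phi(x))\le\epsilon^2$ satisfies*

$$|M_{\tau,\tau'}(\phi(x))|\le(\epsilon+C\delta)\sqrt{2d\log(CR/\delta)} .$$

*Proof.* Condition on $\mathcal F_\tau$ and omit the subscripts. Take a $\delta/\omega$-net of the cap, of size $N\le(3R/\delta)^d$. Put $t=\sqrt{2d\log(3e^4R/\delta)}$, so that $Ne^{-t^2/2}\le e^{-4d}$.

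By (4), except with probability $2e^{-4d}$, every net point $x'$ with $V(\phi(x'))\le(\epsilon+2\delta)^2$ satisfies $|M(\phi(x'))|\le(\epsilon+2\delta)t$.

For each net point, let $Y=\phi(B(x',\delta/\omega))$. By (2), $\operatorname{diam}Y\le4\delta$, and $N(Y,s)\le(1+4\delta/s)^d$ for $s\ge4d^{-2}$. For smaller $s$, the Lipschitz assumption gives $N(Y,s)\le(3e^{3d}/s)^d$. The entropy integral is therefore at most $C\delta\sqrt d+C/d\le C\delta\sqrt d$.

Since $M$ is linear, (4) gives the increment condition of (F2). So, except with probability $2e^{-4d}$, the oscillation of $M$ on every such $Y$ is at most $C\delta t$.

Now let $x$ be as in the statement, and let $x'$ be its nearest net point. By (2), $\|\phi(x)-\phi(x')\|\le2\delta$. As $\sqrt V$ is a seminorm bounded by $\|\cdot\|$, we get $V(\phi(x'))\le(\epsilon+2\delta)^2$. Adding the two bounds proves the claim. ∎

#### B.3.2 Proof of part 2

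Append the query $\phi(\hat x)$. There are now $q\le2d^k$ queries, and $H(\hat x)=M_{0,q}(\phi(\hat x))$. It suffices to bound $|M_{0,q}(\phi(x))|$ uniformly over $x\in\mathbb S$.

*Step 1: Splitting time by visibility.* Put $\gamma=1/\log R$, so that $1/\log d\le\gamma\le1/2$. Let $l_*$ be the least $l\ge1$ with $\gamma^l\le1/\log d$. Then $\gamma^{l_*}\ge(\log d)^{-2}\ge1/d$.

Set $\epsilon_0=1+\gamma$ and $\epsilon_l=\gamma^l$ for $1\le l\le l_*$. For each $x$, define

$$\tau_l(x)=\max\{0\le j\le q:\ \|\Pi_j\phi(x)\|\le\epsilon_l\}.$$

Then $0\le\tau_{l_*}\le\dots\le\tau_1\le\tau_0=q$, and

$$M_{0,q}(\phi(x))=M_{0,\tau_{l_*}}(\phi(x))+\sum_{l=1}^{l_*}M_{\tau_l,\tau_{l-1}}(\phi(x)).\tag{5}$$

The first term has $V\le(\log d)^{-2}$, and the $l$-th summand has $V\le\epsilon_{l-1}^2$. If the $l$-th summand is a non-empty sum, then $\|\Pi_{\tau_l+1}\phi(x)\|>\epsilon_l$.

*Step 2: Covers that are known in advance.* For deterministic $\tau<q$ and $1\le l\le l_*$, consider the open set

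$$A_{\tau,l}=\{x\in\mathbb S:\ \|\Pi_{\tau+1}\phi(x)\|>\epsilon_l\}.$$

It is determined by $\mathcal F_\tau$. Put $R_l=C_1R\gamma^{-2l}$. Scan a fixed dense sequence in $\mathbb S$, and keep each point of $A_{\tau,l}$ whose distance from all previously kept points exceeds $R_l/\omega$.

By Proposition 3.2, at most $e^d$ points are kept. They are $\mathcal F_\tau$-measurable, and the closed caps of radius $R_l/\omega$ around them cover $A_{\tau,l}$.

*Step 3: Union bound.* Apply Lemma B.2 to each of these caps and each $\tau'>\tau$, with $\epsilon=\epsilon_{l-1}$ and $\delta=\gamma^l$. Apply it also to the whole sphere, with $\tau=0$, every $\tau'$, radius parameter $2\omega$ and $\epsilon=\delta=1/\log d$.

Since $\log q=O(d^{1-\nu}\log d)$, there are at most $(l_*+1)(q+1)^2e^d\le e^{2d}$ applications. With probability at least $1-e^{-d}$, all their conclusions hold. These cover every deterministic time interval, and hence the intervals in (5) for all $x$ simultaneously.

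*Step 4: Summation.* On this event, the first term of (5) has absolute value at most

$$C\sqrt{d/\log d}\le C\gamma\sqrt{d\log R}.$$

The $l$-th summand has absolute value at most

$$(1+C\gamma)\,\gamma^{l-1}\sqrt{2d\log(CR\gamma^{-3l})}\le(1+C\gamma)\,\gamma^{l-1}\sqrt l\,\sqrt{2d\log(CR\gamma^{-3})}.$$

Since $\sum_{l\ge1}\gamma^{l-1}\sqrt l\le(1-\gamma)^{-2}\le1+6\gamma$, we obtain

$$\sup_{x\in\mathbb S}|M_{0,q}(\phi(x))|\le(1+C\gamma)\sqrt{2d\log(CR\log^3R)}\le E_+(R).\qquad∎$$

#### B.3.3 Proof of part 1

Put $\gamma=1/\log R\ge1/\log(2d)$. Lemma B.2 places no limit on the number of queries. Apply it to a complete, fixed orthonormal basis, for which $M(\phi(x))=H(x)$. Taking $\epsilon=1+\gamma$ and $\delta=\gamma$ gives the upper bound.

For the lower bound, consider the ball of radius $R/(8\omega)\le1/4$ in $x_0^\perp$. By (F1), it contains a $(C_0\log R)/\omega$-separated set of size

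$$N=\Big\lceil\Big(\frac{R}{8C_0\log R}\Big)^{d-1}\Big\rceil\le R^d .$$

Let $\mathcal N_R$ be its image under $u\mapsto\sqrt{1-\|u\|^2}\,x_0+u$. This map does not decrease distances, and $\mathcal N_R\subset B(x_0,R/(4\omega))$. The pairwise distances in $\mathcal N_R$ thus lie in $[(C_0\log R)/\omega,1]$.

By Assumption 3.1, distinct $x,y\in\mathcal N_R$ satisfy

$$\mathbb E\big(H(x)-H(y)\big)^2\ge2-2\gamma-4\eta\ge2(1-2\gamma).$$

Apply (F3) to $H$ and to $-H$, with $t=2d^{1/4}$. With probability at least $1-2e^{-\sqrt d}$, for both signs,

$$\max_{\mathcal N_R}(\pm H)\ge\sqrt{2(1-2\gamma)\log N}-C-2d^{1/4}\ge E_-(R).\tag{6}$$

The last inequality uses $1/d=O(\gamma)$ and $d^{-1/4}=O(\gamma)$. ∎

#### B.3.4 Proof of part 3

Put $\gamma=1/\log R$ and $\mathcal N=\mathcal N_{\gamma R}$. This set does not depend on $\phi$. By (6), after adjusting constants, $\max_{\mathcal N}(\pm H)\ge E_-(R)$ with probability at least $1-2e^{-\sqrt d}$. It remains to predict $H$ on $\mathcal N$.

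*Step 1: A low-dimensional approximation.* The exact feature map of $K$ is

$$\psi(x)=\bigoplus_{p\ge0}\sqrt{\mathbb P[D=p]}\;x^{\otimes p}.$$

For $x\in\mathcal N\cup\{x_0\}$, write $x=\sqrt a\,x_0+u$ with $u\perp x_0$. Then $1-a\le\gamma^2k/\omega^2$. Expand $x^{\otimes p}$ according to the number $j$ of factors equal to $u$. The resulting components are orthogonal, with squared norms $\binom pj a^{p-j}(1-a)^j$.

Let $U$ be the span of all these components with $p\le\omega^2/\gamma^2$ and $j\le k/4$. For fixed $p$ and $j$, the component is a scalar multiple of a fixed linear image of $u^{\otimes j}$. Hence, for $k\ge12$,

$$\dim U\le(1+\omega^2/\gamma^2)\sum_{j\le k/4}(d-1)^j\le d^{k/4+3}\le d^{k/2}.$$

By (3) and Markov's inequality,

$$\operatorname{dist}(\psi(x),U)^2\le\mathbb P[D>\omega^2/\gamma^2]+\mathbb P[Z_a>k/4]\le5\gamma^2 .$$

Thus $\chi(x)=\psi(x)-\psi(x_0)$ satisfies $\|\chi(x)\|\le2$ and $\operatorname{dist}(\chi(x),U)^2\le20\gamma^2$.

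*Step 2: Choice of the queries.* Work in the finite-dimensional span of $U$ and $\chi(\mathcal N)$, and let $n=\lfloor d^k\rfloor-1$. Given $x_1,\dots,x_j$, define $\Sigma_j=I+\sum_{i\le j}\chi(x_i)\chi(x_i)^\top$ and

$$s_j(x)=\chi(x)^\top\Sigma_j^{-1}\chi(x)=\min_{\alpha\in\mathbb R^j}\Big\{\Big\|\chi(x)-\sum_{i\le j}\alpha_i\chi(x_i)\Big\|^2+\|\alpha\|^2\Big\}.$$

Choose $x_{j+1}$ to maximize $s_j$ over $\mathcal N$. The functions $s_j$ are non-increasing in $j$, and $\det\Sigma_{j+1}=(1+s_j(x_{j+1}))\det\Sigma_j$. Therefore

$$n\log\big(1+\max_{\mathcal N}s_n\big)\le\log\det\Sigma_n\le d^{k/2}\log(1+4n)+20n\gamma^2\le21n\gamma^2 .$$

The middle step applies Fischer's inequality to the blocks of $\Sigma_n$ on $U$ and $U^\perp$, and then $\log\det A\le\operatorname{tr}(A-I)$ to the second block. Since $s_n\le4$ and $\log(1+s)\ge s/3$ on $[0,4]$, we get $s_n\le63\gamma^2$ on $\mathcal N$.

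*Step 3: Prediction and output.* Let $\alpha(x)$ attain the minimum in $s_n(x)$, so that $\|\alpha(x)\|\le2$. Evaluate $H$ at $x_0,\dots,x_n$ and form

$$\hat H(x)=\sum_{i\le n}\alpha_i(x)\big(H(x_i)-H(x_0)\big).$$

The error $H(x)-H(x_0)-\hat H(x)$ is a linear combination of values of $H$, with deterministic coefficients of $\ell_1$-norm at most $6\sqrt n$. It is a centered Gaussian with variance at most $63\gamma^2+36n\eta\le64\gamma^2$.

Since $|\mathcal N|\le R^d$, with probability at least $1-e^{-d}$ all these errors have absolute value at most $C\gamma\sqrt{d\log R}$. Output a maximizer $\hat x^\pm$ of $\pm\hat H$ over $\mathcal N$. Then $\pm H(\hat x^\pm)$ is within $2C\gamma\sqrt{d\log R}$ of $\max_{\mathcal N}(\pm H)$, and this loss is absorbed into $E_-(R)$. ∎

### B.4 Proofs for Random ReLU Networks

*Proof of Proposition 4.1.* For unit vectors $x,y$ and a standard Gaussian vector $g$, Cho and Saul (2009) give

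$$2\,\mathbb E\big[\langle g,x\rangle_+\langle g,y\rangle_+\big]=\kappa(\langle x,y\rangle),\qquad\kappa(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}.$$

*Step 1: The limiting kernel.* We have $\kappa(0)=1/\pi$ and $\kappa'(t)=1/2+\arcsin(t)/\pi$. So $\kappa$ is increasing and $1$-Lipschitz, its Taylor coefficients are non-negative, and $\kappa(1)=\kappa'(1)=1$. Its $L$-fold composition is therefore

$$\kappa_L(t)=\sum_{p\ge0}a_pt^p,\qquad a_p\ge0,\qquad\sum_pa_p=\sum_pp\,a_p=1 .$$

Define $\omega=(1-a_0)^{-1/2}\ge1$ and $K=\omega^2(\kappa_L-a_0)$. Then $K(t)=\mathbb E\,t^D$, where $\mathbb P[D=p]=\omega^2a_p$ for $p\ge1$, and $\mathbb E D=\omega^2$.

*Step 2: Decay of correlations.* Define the increasing function $F$ on $[0,\pi/2]$ by $\cos F(\theta)=\kappa(\cos\theta)$. Then

$$2\sin^2\frac{F(\theta)}2=1-\cos\theta-\frac{\sin\theta-\theta\cos\theta}{\pi}=\frac{\theta^2}{2}\,b(\theta),$$

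where $b$ is analytic and positive, with $b(\theta)=1-2\theta/(3\pi)+O(\theta^2)$. Hence $A(\theta)=1/F(\theta)-1/\theta$ extends smoothly to $[0,\pi/2]$, with $A(0)=1/(3\pi)$. It is positive everywhere, since $F(\theta)<\theta$ for $\theta>0$.

Fix $\theta\in(0,\pi/2]$. Let $u_j$ and $u_j'$ be the reciprocals of the $j$-th iterates of $F$, started at $\theta$ and at $\pi/2$ respectively. Both follow the recursion $u\mapsto u+A(1/u)$, and $u_j\ge u_j'\ge c(j+1)$.

Summing the recursion gives $u_L'=L/(3\pi)+O(\log2L)$. Since $\omega^{-2}=1-\cos(1/u_L')$, this proves the stated expansion of $\omega$. It also shows that $\omega\le Cu_L'$ and $\omega\le d$.

Because $A$ is Lipschitz,

$$u_{j+1}-u_{j+1}'\le(u_j-u_j')\big(1+C/(u_j')^2\big),$$

and so $u_L-u_L'\le C/\theta$. The function $(1-\cos t)/t^2$ is decreasing on $(0,\pi]$, which yields

$$K(\cos\theta)=1-\frac{1-\cos(1/u_L)}{1-\cos(1/u_L')}\le1-\Big(\frac{u_L'}{u_L}\Big)^2\le\frac{2(u_L-u_L')}{u_L'}\le\frac{C_0}{\omega\theta}.$$

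If $\cos\theta=1-s^2/2$, then $\theta\ge s$. This proves the second condition of Assumption 3.1.

*Step 3: Finite width.* Put $t=d^{-2k-4}$ and fix $x,y\in\mathbb S$. At each layer, condition on the previous layers and normalize the two incoming vectors. By Bernstein's inequality, the two outgoing squared norms and the outgoing inner product are within $t$ of their means, except with probability $6e^{-cmt^2}$.

Suppose this holds at every layer. Then $\|h_L(x)\|^2$ and $\|h_L(y)\|^2$ lie within $2Lt$ of $1$. The normalized correlations $c_\ell$ satisfy $|c_\ell-\kappa(c_{\ell-1})|\le2t$. Since $\kappa$ is $1$-Lipschitz,

$$\big|\langle h_L(x),h_L(y)\rangle-\kappa_L(\langle x,y\rangle)\big|\le4Lt .$$

Except with probability $Le^{-m/2}$, every $\|W_\ell\|$ is at most $3\sqrt m$, and then $h_L$ is $5^L$-Lipschitz. Take a $t5^{-L}$-net of $\mathbb S$. It has $\exp(O(d^2\log d))$ points, whereas $mt^2\ge d^3$. A union bound over pairs of net points shows that, with probability at least $1-e^{-d}$,

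$$\sup_{x,y\in\mathbb S}\big|\langle h_L(x),h_L(y)\rangle-\kappa_L(\langle x,y\rangle)\big|\le11Lt.\tag{7}$$

This includes the claim about $\|h_L(x_0)\|$.

*Step 4: Centering.* Let $\bar h$ be the average of $h_L$ over $\mathbb S$. Let $\bar a$ be the average of $\kappa_L(\langle x,y\rangle)$ over $y$, which does not depend on $x$. All moments of $\langle x,y\rangle$ are non-negative, so $\bar a\ge a_0$. Define

$$\phi(x)=\omega\,\big(h_L(x)-\bar h,\ \sqrt{\bar a-a_0}\,\big)\in\mathbb R^{m+1},$$

and append an independent standard normal coordinate to $v$. Then (1) holds. By (7) and its averages over $x$ and $y$,

$$\big|\langle\phi(x),\phi(y)\rangle-K(\langle x,y\rangle)\big|\le44Lt\omega^2\le d^{-2k}.$$

The Lipschitz constant of $\phi$ is at most $\omega5^L\le e^{3d}$. ∎

*Proof of Theorem 4.2.* We begin with part 2. For large $s_0$ we have $k\ge11$, so $m\ge d^{4k+11}$. Condition on hidden layers for which Proposition 4.1 holds. Every attack is then an algorithm making linear queries to the landscape $H$. Also, $|H(x_0)|\le2d^{1/4}$ except with probability $2e^{-\sqrt d}$.

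Put $R=\min\{r\omega,\sqrt k\}\le2\omega$. The ratio $R/s$ lies between two positive absolute constants, so $R\ge R_0$ for large $s_0$.

For the upper bound, apply part 1 of Theorem 3.3 if $R=r\omega$, and part 2 if $R=\sqrt k$. By (1), outside an event of probability $O(e^{-\sqrt d})$, success of the attack implies

$$\omega|f(x_0)|\le E_+(R)+2d^{1/4}.\tag{8}$$

For the lower bound, run the algorithm of part 3, which makes at most $d^{R^2}\le d^k$ evaluations. By (1), it needs only values of $f$. Output $\hat x^-$ if $f(x_0)>0$, and $\hat x^+$ otherwise. Outside an event of probability $O(e^{-\sqrt d})$, this attack succeeds whenever

$$0<\omega|f(x_0)|<E_-(R)-2d^{1/4}.\tag{9}$$

Since $s\le2L\le2d$, the right-hand sides of (8) and (9), divided by $\omega$, are both of the form

$$\Big(1+O\Big(\frac{\log\log s}{\log s}\Big)\Big)\frac{3\pi}{L}\sqrt{d\log s}.$$

Finally, $f(x_0)$ is a centered Gaussian with variance $1+O(d^{-4})$. A union bound gives part 2, and no independence between $f(x_0)$ and $H$ is needed.

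For part 1, apply Proposition 4.1 with $k=2$, and part 1 of Theorem 3.3 with $R=r\omega$. Outside an event of probability $O(e^{-\sqrt d})$, existence implies (8), and (9) implies existence. The same calculation applies with $s=rL$. ∎

*Proof of Corollary 4.3.* For parts 1 and 2, apply Theorem 4.2 with $r=\sqrt k/L$ and $r=2$ respectively. In both cases $s=\sqrt k$ for large $d$, and the argument of $\Phi$ is of order $\sqrt{d\log k}/L$. If $L=O(\sqrt d)$, a large constant $k$ makes it as large as desired. If $L/\sqrt d\to\infty$, it tends to zero for fixed $k$.

For part 3, put $\Lambda=L^2/d$, so that $1\ll\Lambda\ll\log d$. Choose $r$ with $\log(rL)=\sqrt{\Lambda\log d}$. Then $r=d^{-1/2+o(1)}$ and $Q_-(rL)\to1$.

Next take $k=e^{b\Lambda}$ for a fixed $b>0$. Then $k\to\infty$ and $k=d^{o(1)}$, so $d^{5k}\le e^d$ and $\sqrt k\le 2L$ for large $d$. Theorem 4.2 gives

$$P_{\rm alg}(2,d^k)\to2\Phi\big(3\pi\sqrt{b/2}\big)-1 .$$

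The limit is strictly increasing in $b$ and equals $1/2$ at $b=2\Phi^{-1}(3/4)^2/(9\pi^2)$. The claim follows because $P_{\rm alg}$ is monotone in the number of queries. ∎

*Proof of Corollary 4.4.* Condition on $x_0$ and on hidden layers for which Proposition 4.1 holds. By (1),

$$f_{\rm res}(x)=\sqrt d\,\langle w,x\rangle+\lambda\big(H(x)-\bar H\big),\qquad\lambda=\Theta\big(d^{-1/2}(\log d)^{-1/4}\big).$$

Here $\bar H$, the average of $H$ over $\mathbb S$, is a centered Gaussian with variance at most $2$. Over the draw of $x_0$, the score $\sqrt d\,\langle w,x_0\rangle$ converges in law to $\mathcal N(0,1)$.

On $B(x_0,d^{-0.9})$ the linear term changes by at most $d^{-0.4}$. So, with probability $1-o(1)$, the true label is constant on this cap. Apply part 1 of Theorem 3.3 with $R=d^{-0.9}\omega=\Theta(d^{0.1})$. With probability $1-o(1)$, the second term takes values of both signs and of magnitude at least $c(\log d)^{1/4}$ on the cap. The cap therefore contains a misclassified point with probability $1-o(1)$.

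By part 2 of Theorem 3.3, at the output of any $d^k$-query attack the second term is $O\big(\sqrt{\log k}\,(\log d)^{-1/4}\big)=o(1)$, with probability $1-o(1)$. If that output is misclassified and lies in $B(x_0,r)$, then $\sqrt d\,|\langle w,x_0\rangle|\le\sqrt d\,r+o(1)=o(1)$. This event has probability $o(1)$. ∎
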